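# The Price of Ignoring Failures in Kidney Exchange with Full Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract:** In robust kidney exchange with full recourse, a program announces cycles and chains with at most $k$ vertices each, at most $b$ participants withdraw, and the program rematches as many announced patients as it can. We ask how much is lost by announcing an ordinary maximum solution instead of a robust one. The worst-case loss is exactly $\lfloor b/2\rfloor$ patients for $k=2$ and $(k-1)b$ patients for $k\ge3$. When altruistic donors are allowed, this guarantee is hard to improve. For $k=2$ and every fixed $b\ge2$, improving it by one patient is NP-hard. For every $k\ge3$, with $b$ part of the input, improving it by a constant factor is impossible in polynomial time unless the polynomial hierarchy collapses. This remains true with oracles for integer programming and for the adversary's problem. With $b$ in the input, the exact problem is $\Sigma_2^p$-complete for $k=2$ and $\Sigma_3^p$-complete for $k\ge3$. Without altruistic donors it remains $\Sigma_3^p$-complete for $k\ge3$, but is polynomial for $k=2$ and fixed $b$.

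**Keywords:** Kidney exchange; Robust optimization; Hardness of approximation; Polynomial hierarchy.

## 1 Introduction

A kidney exchange program arranges transplants among incompatible patient-donor pairs, along short cycles or along chains started by altruistic donors. Many announced transplants never take place, because a participant withdraws or a late test reveals an incompatibility.

Glorie, Carvalho, Constantino, Viana and Klimentova [8] proposed to choose the announced solution with the worst such failures in mind. Under their most flexible policy, *full recourse*, the surviving participants may be rematched freely, and the aim is to retain as many announced patients as possible. They gave compact integer programs for two more restrictive policies. For full recourse they used a scenario generation method, whose first iterate is an optimum of the deterministic problem.

Section 3.3 of [8] asks whether a robust optimum is also optimal when nothing fails. We ask the converse question. *Suppose a program ignores failures when it plans, but uses full recourse when they occur. How far can it be from the robust optimum, and how much computation does a better guarantee require?*

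The answer to the first part is

$$\gamma(k,b)=\begin{cases}\lfloor b/2\rfloor & \text{if } k=2,\\ (k-1)b & \text{if } k\ge3\end{cases}$$

patients, where $k$ bounds the size of an exchange and $b$ the number of failures (Theorem 1). This bound has a short proof. Our main result is that, in pools that may contain altruistic donors, efficient algorithms cannot guarantee essentially more.

- For $k=2$ and fixed $b\ge2$, no polynomial algorithm guarantees a gap below $\gamma(2,b)$, unless P = NP (Theorem 2).
- For $k\ge3$ and $b$ in the input, no polynomial algorithm with a $\Sigma_2^p$ oracle guarantees a gap below $(1-\varepsilon)\gamma(k,b)$, unless the polynomial hierarchy collapses (Theorem 3).

Such an oracle solves both subproblems of scenario generation. Thus, for $k\ge3$, polynomially many iterations of that method carry essentially the same worst-case guarantee as the first one, unless the hierarchy collapses.

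Section 2 reviews earlier work. Section 3 states the model and bounds the gap. Section 4 contains the hardness results, together with an unconditional lower bound on the number of scenarios. Section 5 treats programs without altruistic donors, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Robust kidney exchange and its complexity: an overview

Without failures, pairwise exchange is a matching problem with a matroid structure [17], while the problem with cycles of bounded length $k\ge3$ is NP-hard [1]. Robust models without recourse are studied in [14], and stochastic models with recourse in [19].

The robust model with full recourse is due to [8]. Faster exact methods and further policies were developed in [3, 16]. The adversary's problem, which asks for the worst failures for a given solution, is NP-hard [7]. We know of no earlier approximation guarantee, inapproximability result or completeness result for this model.

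Related problems are better understood. Recoverable perfect matchings under edge failures are considered in [5]. Many recoverable robust problems are $\Sigma_3^p$-complete [9, 10], and several fortification games are complete for the second or third level of the hierarchy [4]. These completeness results concern exact optimization. We need a gap that matches the guarantee of an algorithm.

Three ideas in our reduction for $k\ge3$ come from elsewhere. Replicating first-stage variables so that the recourse cannot afford to change them is the blow-up technique of [10]. Protecting a gadget by making more copies than the adversary can destroy is standard in interdiction; see [11]. List decoding was used to prove $\Sigma_3^p$-hardness of approximation by Mossel and Umans [15], for the VC dimension.

## 3 The deterministic solution in the robust model

### 3.1 Robust exchange model

A *pool* is a digraph $D=(V,A)$ with $V=P\cup N$, where $P$ is the set of pairs and $N$ the set of altruistic donors, or *altruists*. No arc enters $N$. An *exchange* is a cycle, or a chain starting in $N$, with at most $k$ vertices. Throughout, $k\ge2$ is a constant. A *solution* $x$ is a set of vertex-disjoint exchanges, and $P(x)$ is the set of pairs it covers. Let $Z^D=\max_x|P(x)|$. A solution attaining $Z^D$ is a *deterministic optimum*.

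An *attack* is a set $S\subseteq V$ with $|S|\le b$, where $b\ge1$. Define

$$R(x,S)=\max\{|P(x)\cap P(y)| : y\text{ a solution of }D-S\},$$

$$Z(x)=\min_S R(x,S),\qquad Z^*=\max_x Z(x).$$

Letting arcs fail within the same budget, as in the homogeneous setting of [8], does not change $Z(x)$: deleting an end of an arc does at least as much harm as deleting the arc. As in [3, 16], only patients are counted. Formula (12) in the report version of [8] also counts altruists. The upper bound in Theorem 1 and the results of Section 5 hold under either convention.

**Definition 1** The *loss* of a solution $x$ is $L(x)=Z^D-Z(x)$, and $L^*=Z^D-Z^*$. The *gap* of $x$ is $Z^*-Z(x)=L(x)-L^*$.

For $k=2$, solutions are the matchings of the undirected graph $G$ whose edges are the 2-cycles and the arcs leaving altruists. In this case $Z^D$ and $R(x,S)$ can be computed in polynomial time by weighted matching.

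**Lemma 1**

(a) *If $Z^D<b$ then $Z^*=0$. Otherwise $L^*\ge b$.*

(b) *For every attack $S$, some solution of $D-S$ covers at least $Z^*$ pairs.*

(c) *If $k=2$, some deterministic optimum has gap zero.*

**Proof.** For (a), the adversary deletes $\min(b,|P(x)|)$ pairs of $P(x)$. Part (b) follows from the definition of $Z^*$. Part (c) is essentially Lemma 1 of [8]. The sets of pairs that can be covered by a matching are the independent sets of a matroid [6]. Hence every $P(x)$ is contained in $P(x')$ for some deterministic optimum $x'$, and then $Z(x')\ge Z(x)$. □

### 3.2 The price of ignoring failures

**Theorem 1** *Every deterministic optimum has gap at most $\gamma(k,b)$. For all $k\ge2$ and $b\ge1$, equality holds for some deterministic optimum of some pool with altruists.*

**Proof.** Let $x$ be a deterministic optimum. By Lemma 1(a) we may assume $L^*\ge b$. Cancelling the exchanges hit by an attack shows that $L(x)\le kb$, which proves the bound for $k\ge3$.

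Let $k=2$ and fix an attack $S$. By Lemma 1(b), there is a matching $y$ of $G-S$ with $|P(y)|\ge Z^*$. For each component $K$ of the symmetric difference of $x$ and $y$, put

$$\lambda_K=|P(x)\cap K|-|P(y)\cap K|.$$

Switching $x$ along $K$ gives a matching of $G$, so $\lambda_K\ge0$ by the optimality of $x$. Moreover, $\sum_K\lambda_K=Z^D-|P(y)|\le L^*$.

Switch $x$ along the components that meet $S$, and only along those. The result is a matching of $G-S$. There are at most $b$ such components. Each is a path, because $y$ covers no vertex of $S$, and only its two ends can become uncovered. If two pairs become uncovered, then $\lambda_K=2$. In every case, therefore, $K$ costs at most $1+\lambda_K/2$ pairs of $P(x)$. It follows that $L(x)\le b+L^*/2$, and so

$$L(x)-L^*\le b-L^*/2\le b/2.$$

The gap is an integer, so it is at most $\lfloor b/2\rfloor$. Examples 1 and 2 show that both bounds are attained. □

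In multiplicative terms, $L(x)\le\frac32L^*$ for $k=2$ and $L(x)\le kL^*$ for $k\ge3$. For $k=2$ and $b=1$, every deterministic optimum is a robust optimum.

**Example 1 (Pairwise exchange)** Take $b$ disjoint blocks. Each has three mutually compatible pairs $u,u',z$, a fourth pair $q$, and an altruist $a$ with arcs to $u$ and $q$. At most three pairs of a block can be covered.

Announce $\{uu',aq\}$ in every block. Then $j$ failures in a block cost at most $j$ announced patients, so $L^*\le b$. Now announce $\{u'z,au\}$ in every block. The failure of $u$ and $u'$ costs three announced patients, so this deterministic optimum has loss at least $b+\lfloor b/2\rfloor$.

## 4 Improving on the deterministic solution

### 4.1 Pairwise exchange

**Theorem 2** *Let $k=2$, with altruists allowed.*

(i) *For every fixed $b\ge2$, it is NP-hard to distinguish $L^*\le b$ from $L^*\ge b+\lfloor b/2\rfloor$. Unless P = NP, no polynomial algorithm always returns a solution with gap less than $\lfloor b/2\rfloor$.*

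(ii) *With $b$ and $t$ in the input, deciding whether $Z^*\ge t$ is $\Sigma_2^p$-complete.*

Both parts use one construction. Let $H$ be a hypergraph with vertex set $X$ and a list $E$ of nonempty edges, possibly repeated. For $F\subseteq E$, let $X_F$ be the union of the edges in $F$. Given integers $\mu\ge1$, $s\ge0$ and $0\le\kappa\le|X|$, the pool contains:

- for each $v\in X$, a set $N_v$ of $\mu+s$ altruists and a set $P_v$ of $\mu$ pairs, with all arcs from $N_v$ to $P_v$;
- for each $e\in E$, a *triangle* of mutually compatible pairs $u_e,u'_e,z_e$, an altruist $a_e$ with arcs to $u_e$ and $u'_e$, and all arcs from $N_v$ to $z_e$ for $v\in e$;
- $s|X|+\mu\kappa$ *flexible* pairs, each with an arc from every altruist.

**Lemma 2** *Let $h=\lfloor b/2\rfloor$.*

(a) *For every $C\subseteq X$ with $|C|=\kappa$,*

$$L^*\le b+\max_{F\subseteq E,\ |F|\le h}\big(|F|-s|X_F|-\mu|X_F\cap C|\big).\tag{1}$$

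(b) *There are a deterministic optimum $x$ with gap zero and a set $C\subseteq X$ with $|C|\le\mu\kappa$ such that the following holds whenever $X_F\cap C=\emptyset$. The solution $x$ covers the triangles of $F$, and the failure of $u_e,u'_e$ for all $e\in F$ costs at least $3|F|-s|X_F|$ pairs of $P(x)$. These pairs lie in the triangles of $F$ and the sets $P_v$.*

**Proof.** The graph $G-N$ has $|N|+\mu\kappa$ odd components, so every solution misses at least $\mu\kappa$ pairs.

(a) Match $a_e$ to $u_e$ and $u'_e$ to $z_e$. For $v\notin C$, serve $P_v$ from $N_v$. Let the remaining $s|X|+\mu\kappa$ altruists serve the flexible pairs. This solution misses exactly $\mu\kappa$ pairs, so $Z^D=|P|-\mu\kappa$.

Given an attack, first consider only the failures inside triangles. Two survivors of a triangle exchange with each other. A sole survivor $u_e$ or $u'_e$ is served by $a_e$. There remain at most $h$ sole survivors $z_e$.

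For a set $F$ of the corresponding edges, the pairs $z_e$ with $e\in F$ are adjacent to exactly $s|X_F|+\mu|X_F\cap C|$ altruists that serve flexible pairs. By the deficiency form of Hall's theorem [13], the number of these survivors that cannot be assigned distinct such altruists is at most the maximum in (1). When $z_e$ takes an altruist, the displaced flexible pair moves to $a_e$, which is idle.

Every other failed vertex lies in at most one exchange, which is a chain with one patient. Cancelling these chains proves (1).

(b) Take $x$ from Lemma 1(c). It misses $\mu\kappa$ pairs. Put $v$ in $C$ if $x$ misses a pair of $P_v$, and put one vertex of $e$ in $C$ if $x$ misses a pair in the triangle of $e$. Then $|C|\le\mu\kappa$.

Suppose $X_F\cap C=\emptyset$. Then $x$ covers the triangles of $F$ and the sets $P_v$ with $v\in X_F$. After the $2|F|$ failures, the $|F|+\mu|X_F|$ surviving pairs among these have only $(\mu+s)|X_F|$ neighbours. Hence at least $|F|-s|X_F|$ of them are also lost. □

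**Proof of Theorem 2.** (i) For every constant $h\ge1$, it is NP-hard to distinguish hypergraphs with a hitting set of size $\kappa$ from those with no hitting set of size at most $h\kappa$. This is the constant-factor hardness of set cover [2]. Take $h=\lfloor b/2\rfloor$, repeat each edge $b$ times, and use $\mu=h$ and $s=0$.

If $C$ is a hitting set of size $\kappa$, the maximum in (1) is zero, so $L^*\le b$. In the other case, some edge is disjoint from the set $C$ of Lemma 2(b). Let $F$ consist of $h$ copies of this edge. If $b$ is odd, also delete a pair from the triangle of another copy. This gives $L^*\ge3h+(b-2h)=b+h$.

For fixed $b$, the value $L(x)$ can be computed in polynomial time. A solution with gap less than $h$ has $L(x)<b+h$ exactly in the first case.

(ii) Membership holds because $R(x,S)$ is computable in polynomial time. For hardness we use the following $\Sigma_2^p$-complete problem [18, 11]: given a graph $H$ and integers $\kappa\le|X|$ and $\omega$, is there a set of $\kappa$ vertices meeting every clique of size $\omega$? We may assume $\omega\ge4$, by joining $H$ completely to a complete tripartite graph with parts of size $\kappa+1$ and adding 3 to $\omega$.

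Use $\mu=s=1$, $h=\binom\omega2$ and $b=2h$. Suppose $C$ meets every $\omega$-clique. Let $|F|\le h$ and $j=|X_F|$. We claim that

$$|F|-j-|X_F\cap C|<h-\omega.$$

This is clear if $j>\omega$. If $j<\omega$, it follows from $j(j-3)/2<\omega(\omega-3)/2$. If $j=\omega$, then either $|F|<h$, or $X_F$ is a clique and meets $C$. Thus $L^*<b+h-\omega$ by (1).

If there is no such set, some $\omega$-clique avoids the set $C$ of Lemma 2(b). Taking its edges as $F$ gives $L^*\ge3h-\omega=b+h-\omega$. □

### 4.2 Longer cycles and chains

To match the bound $(k-1)b$, we need pools in which a failure costs either one patient or $k$ patients, depending on the answer to a hard question. The auxiliary gadgets can be attacked too, so a failure inside them must never cost more than one patient. The next lemma provides such pools. Its proof is in Appendix 7.1.

Let $J$ be a set with $|J|\ge b$. For $j\in J$, let $\psi_j(\xi,\eta)$ be a CNF formula in common variables $\xi\in\{0,1\}^n$ and $\eta$. Formulas and clauses are assumed nonempty. For $I\subseteq J$, put

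$$d(\xi,I)=\min_\eta\big|\{j\in I:\psi_j(\xi,\eta)\text{ is false}\}\big|,\qquad d(\xi)=\max_{|I|=b}d(\xi,I).$$

**Lemma 3** *Let $k\ge3$. In polynomial time one can construct a pool, compute a deterministic optimum $x^\xi$ from any $\xi$, and compute an assignment $\xi(x)$ from any solution $x$, such that $\xi(x^\xi)=\xi$ and:*

(a) *for every attack $S$ there is a set $I_S\subseteq J$ of size $b$ with $R(x^\xi,S)\ge Z^D-b-(k-1)\,d(\xi,I_S)$ for all $\xi$;*

(b) *$L(x)\ge b+(k-1)\,d(\xi(x))$ for every solution $x$.*

*Consequently,*

$$L(x^\xi)=b+(k-1)\,d(\xi),\qquad L^*=b+(k-1)\min_\xi d(\xi).\tag{2}$$

Informally, each $j$ is a $k$-cycle. The announced solution fixes $\xi$, the adversary breaks $b$ cycles, and the recourse chooses $\eta$. The survivors of cycle $j$ are saved if $\psi_j$ is true.

**Example 2 (Longer exchanges)** Let $|J|=b$, $n=1$ and $\psi_j=\xi_1$ for all $j$. By (2), $L(x^0)=kb$ and $L^*=b$. This completes the proof of Theorem 1.

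**Theorem 3** *Fix $k\ge3$ and $0<\varepsilon<1$, with altruists allowed.*

(i) *Fix $b\ge1$. Unless P = NP, no polynomial algorithm always returns a solution with gap less than $(k-1)b$, even if its input includes a deterministic optimum.*

(ii) *With $b$ in the input, it is $\Sigma_3^p$-hard to distinguish*

$$L^*=b\qquad\text{from}\qquad L^*\ge b+(1-\varepsilon)(k-1)b.$$

*Hence deciding whether $Z^*\ge t$ is $\Sigma_3^p$-complete. Unless the polynomial hierarchy collapses, no polynomial algorithm with a $\Sigma_2^p$ oracle always returns a solution with gap less than $(1-\varepsilon)(k-1)b$.*

**Proof.** (i) Given a CNF formula $\varphi(\xi)$, take $|J|=b$ and $\psi_j=\varphi$ for all $j$. Supply any $x^\xi$ as the deterministic optimum. Here $d(\xi)$ is $0$ if $\varphi(\xi)$ is true and $b$ otherwise. If $\varphi$ is satisfiable, a solution $x$ with gap less than $(k-1)b$ has $L(x)<kb$. By Lemma 3(b), $\xi(x)$ then satisfies $\varphi$.

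(ii) We reduce from the $\Sigma_3^p$-complete problem [20] of deciding

$$\exists\xi\in\{0,1\}^n\ \ \forall\beta\in\{0,1\}^n\ \ \exists\zeta:\ \varphi(\xi,\beta,\zeta).\tag{3}$$

Let $b$ be the least prime exceeding $2n/\varepsilon^2$, and let $J=\mathbb F_b^2$. Let $C_\beta\subseteq J$ be the graph of the polynomial with coefficient vector $\beta$. It has $b$ points.

Call $\beta$ *close* to a set $Q\subseteq J$ of size $b$ if $|C_\beta\cap Q|>\varepsilon b$. We use the list decoding theorem for Reed–Solomon codes [12] in the following form. Given $b$ distinct points of $\mathbb F_b^2$, all polynomials of degree at most $n$ through more than $\sqrt{2nb}$ of them can be listed deterministically in time polynomial in $b$. Since $\varepsilon b>\sqrt{2nb}$, the strings close to $Q$ can be listed in polynomial time.

Call $Q$ *safe for $\xi$* if $|Q|=b$ and, for every $\beta$ close to $Q$, some $\zeta$ satisfies $\varphi(\xi,\beta,\zeta)$. This is an NP property of $(\xi,Q)$: list the close strings and guess one $\zeta$ for each. By the Cook–Levin theorem, we can construct a CNF formula $\Psi(\xi,q,w)$, with $q=(q_j)_{j\in J}$, such that $\exists w\,\Psi(\xi,q,w)$ holds exactly when $q$ is the indicator vector of a set safe for $\xi$. Apply Lemma 3 with

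$$\eta=(q,w),\qquad\psi_j=\Psi\wedge q_j.$$

Suppose (3) is true, with witness $\xi$. Then every set $I$ of size $b$ is safe for $\xi$. Choosing $Q=I$ gives $d(\xi,I)=0$, so $L^*=b$.

Suppose (3) is false. For any $\xi$, choose $\beta$ for which no $\zeta$ works, and let $I=C_\beta$. If $\Psi(\xi,q,w)$ is false, then all $\psi_j$ are false. Otherwise $q$ describes a safe set $Q$. Then $\beta$ is not close to $Q$, so $q_j=1$ for at most $\varepsilon b$ elements $j\in I$. Hence $d(\xi)\ge(1-\varepsilon)b$, and (2) gives the stated bound on $L^*$.

The condition $Z^*\ge t$ has the form $\exists x\,\forall S\,\exists y$, so it is in $\Sigma_3^p$. Finally, $L(x)$ can be computed with a $\Sigma_2^p$ oracle. If $x$ has gap less than $(1-\varepsilon)(k-1)b$, then $L(x)<b+(1-\varepsilon)(k-1)b$ exactly when (3) is true. An algorithm as in the statement would therefore give $\Sigma_3^p\subseteq\mathrm P^{\Sigma_2^p}$. □

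### 4.3 Delayed scenario generation

The method of [8] maintains a family $\bar{\mathcal U}$ of attacks and solves

$$RE(\bar{\mathcal U})=\max_x\min_{S\in\bar{\mathcal U}}R(x,S).$$

It starts from the empty attack and adds one attack per iteration. It cannot certify optimality before $RE(\bar{\mathcal U})=Z^*$. For $k\ge3$, Theorem 3(ii) applies to any polynomial number of these iterations, and to any integer program that can be constructed and decoded in polynomial time. The same pools also give a bound that needs no complexity assumption.

**Proposition 1** *Fix $k\ge3$ and $0<\varepsilon<1$. There is a polynomial $p$ such that, for every $n$, some pool with at most $p(n)$ vertices and some budget $b$ satisfy*

$$RE(\bar{\mathcal U})\ge Z^*+(1-\varepsilon)(k-1)b$$

*for every nonempty family $\bar{\mathcal U}$ of fewer than $2^n/p(n)$ attacks.*

**Proof.** Use the preceding reduction with $\varphi$ expressing $\beta\ne\xi$. Then (3) is false, so $Z^*\le Z^D-b-(1-\varepsilon)(k-1)b$. Choose $p(n)$ to bound both the size of the pool and the number of strings close to any one set.

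If $|\bar{\mathcal U}|<2^n/p(n)$, some $\xi$ is close to none of the sets $I_S$ with $S\in\bar{\mathcal U}$. All these sets are safe for $\xi$. By Lemma 3(a), $R(x^\xi,S)\ge Z^D-b$ for every $S\in\bar{\mathcal U}$. □

## 5 Programs without altruistic donors

The constructions above use altruists. Removing them has different effects for $k\ge3$ and for $k=2$. The proofs are in Appendices 7.2 and 7.3.

**Proposition 2** *Fix $k\ge3$ and $0<\varepsilon<1/2$. With $N=\emptyset$ and $b$ in the input, it is $\Sigma_3^p$-hard to distinguish $L^*\le2b$ from $L^*\ge b+(1-\varepsilon)(k-1)b$. In particular, deciding whether $Z^*\ge t$ remains $\Sigma_3^p$-complete.*

**Proposition 3** *If $k=2$, $N=\emptyset$ and $b$ is fixed, a robust optimum can be found in polynomial time.*

Thus the hardness in Theorem 2(i) is caused by the altruists.

## 6 Conclusions

A program that uses full recourse loses at most $\gamma(k,b)$ patients of worst-case value by planning as if nothing will fail. When altruists are allowed, this guarantee is optimal among polynomial algorithms for $k=2$, unless P = NP. For $k\ge3$ and unbounded $b$, it is optimal up to a factor $1-\varepsilon$ even with a $\Sigma_2^p$ oracle, unless the hierarchy collapses. Under the same assumption, the compact formulations found in [8] for simple and back-arcs recourse have no general counterpart for full recourse.

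These are worst-case statements. On the simulated pools of [8], full recourse needed about two or three scenarios on average, so such pools are far from the ones built here.

We leave two cases open. For $k=2$ and unbounded $b$, we do not know the best gap achievable with an NP oracle. For $k\ge3$ without altruists, our results place the best gap achievable with a $\Sigma_2^p$ oracle between $(k-2-\varepsilon)b$ and $(k-1)b$, again assuming that the hierarchy does not collapse.

## 7 Appendix

### 7.1 Proof of Lemma 3

The pool has four kinds of parts.

*Agents.* For each $j\in J$, create a *team* of $k$ pairs joined in a directed cycle. Each member carries its own copy of $\psi_j$. For each $i\le n$ and $\sigma\in\{0,1\}$, create $kb$ pairs called *selectors*, each carrying the one-literal formula $\xi_i=\sigma$. Team members and selectors are the *agents*.

*Keys.* Give each literal occurrence a private altruist. Give every two occurrences of complementary literals, in the same agent or in different agents, a further shared altruist. These altruists are the *keys*. In the formula of an agent $\alpha$, replace each occurrence by the conjunction of its keys. Write the result as a tree $T_\alpha$ with OR nodes, binary AND nodes, and leaves labelled by keys.

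*Junctions.* For each AND node, create altruists $a_0,\dots,a_b$, two *resident* pairs $t',t''$ (one for each branch), and *reserve* pairs $g_1,\dots,g_b$. Add the arcs

$$(t',t''),\qquad(a_i,t'),\ (a_i,t'')\quad(0\le i\le b),\qquad(a_i,g_i)\quad(1\le i\le b).$$

*Lanes.* Let $\nu$ be a leaf or an AND node of $T_\alpha$. Its *source* is its key or its altruist $a_0$, respectively. Its *target* is the resident of the nearest AND node above it that corresponds to the branch containing $\nu$. If there is no such node, the target is $\alpha$.

The *lane* of $\nu$ consists of $k-2$ layers, each a complete digraph on $b+3$ new pairs. Add all arcs from the source to the first layer, from each layer to the next, and from the last layer to the target.

This construction has polynomial size. A lane can be entered only from its source, and exchanges have at most $k$ vertices. Therefore:

> $(*)$ An exchange that enters a target from a lane consists of the source, one pair from each layer, and the target, in this order.

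If a solution contains such an exchange for the lane of $\nu$, call $\nu$ *active*. Call an agent $\alpha$ *complete* if the solution covers $\alpha$ and all residents and reserves of $T_\alpha$. These sets of pairs are disjoint for distinct agents.

**From solutions to assignments.** Fix a solution $y$. Call an occurrence *asserted* if all its leaves are active. Two complementary occurrences share a key, so they cannot both be asserted. Set a variable to 1 exactly when it has an asserted positive occurrence. This defines an assignment $(\xi(y),\eta(y))$ that makes all asserted occurrences true.

*Claim. If $\alpha$ is complete and does not lie on a team cycle used by $y$, then $(\xi(y),\eta(y))$ satisfies its formula.*

First, $\alpha$ is entered from a lane. Otherwise it is entered from a teammate. By $(*)$, that teammate is not entered from a lane either. Continuing backwards shows that $y$ uses the team cycle, a contradiction.

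Next, consider an active AND node of $T_\alpha$. Its altruist $a_0$ donates into its lane. Each other $a_i$ donates to $g_i$, since $g_i$ is covered and has no other entering arc. Hence $t'$ is entered from a lane. By $(*)$, $t'$ does not donate to $t''$, so $t''$ is also entered from a lane.

Now set the active leaves to true. By induction from the leaves, every active AND node of $T_\alpha$ is true, and so is $T_\alpha$ itself. Thus each clause of $\alpha$ has an asserted occurrence. This proves the claim.

In particular, the $nkb$ selectors that disagree with $\xi(y)$ are incomplete. Therefore $Z^D\le|P|-nkb$.

**From assignments to solutions.** Fix an assignment, a set of teams, and a set of further agents whose formulas are true. Build a solution as follows.

1. Use the cycles of the chosen teams.
2. For each further agent, pick one true occurrence per clause. Use the lanes of all leaves and AND nodes on the paths from the root to the leaves of these occurrences.
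3. At every other AND node, use the chain $(a_0,t',t'')$. At every AND node, use the chains $(a_i,g_i)$.
4. Cover the remaining pairs of each layer by cycles of length two and three.

Each agent in step 2, and each resident of an AND node used there, is the target of exactly one used lane. No key is used twice, because the chosen occurrences are all true. We obtain a solution covering every pair except the agents that were not chosen.

Let $x^\xi$ be obtained by choosing all teams and all selectors that agree with $\xi$. It covers $|P|-nkb$ pairs, so it is a deterministic optimum. The claim gives $\xi(x^\xi)=\xi$.

**Proof of (a).** Let $I_S$ be any set of size $b$ containing the indices of the teams hit by $S$. Choose $\eta$ attaining $d(\xi,I_S)$. Carry out steps 1–3 for the intact teams, the selectors agreeing with $\xi$, and the surviving members of hit teams whose formula is true. Route each lane through surviving pairs of its layers. Then repair the chains that contain failed vertices.

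- If the source or target of a used lane has failed, cancel that chain. Only the target is lost.
- If $a_i$ or $g_i$ has failed, with $i\ge1$, cancel $(a_i,g_i)$. Only $g_i$ is lost.
- In a chain $(a_0,t',t'')$, skip the failed residents. If $a_0$ has failed, some $a_i$ with $1\le i\le b$ has survived. Start the chain there and give up $g_i$.

Each layer has at least two surviving pairs outside the chains, so step 4 can be applied to them.

Each failed vertex accounts for at most one lost pair. The only other losses are the surviving members of hit teams with a false formula. There are at most $(k-1)\,d(\xi,I_S)$ of these.

**Proof of (b).** Let $\xi=\xi(x)$, and choose $I$ of size $b$ attaining $d(\xi)$. Let $S$ contain one member of each team in $I$, and let $y$ be any solution of $D-S$. Each agent that is incomplete in $x$ or in $y$ accounts for a distinct pair outside $P(x)\cap P(y)$. The $nkb$ selectors disagreeing with $\xi$ are such agents. Since $Z^D=|P|-nkb$, it suffices to find $b+(k-1)d(\xi)$ more.

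If $\xi(y)\ne\xi$, then at least $kb$ selectors agreeing with $\xi$ are incomplete in $y$. This is enough, as $d(\xi)\le b$.

If $\xi(y)=\xi$, then $\psi_j(\xi,\eta(y))$ is false for at least $d(\xi)$ indices $j\in I$. By the claim, all $k$ members of each such team are incomplete in $y$. In every other team of $I$, the failed member is incomplete. □

### 7.2 Proof of Proposition 2

Modify the pool of Appendix 7.1 by turning each altruist $a$ into a pair. Add $b+2$ new pairs that form a complete digraph together with $a$. Add an arc back to $a$ from the target of every lane with source $a$, and from every resident or reserve to which $a$ has an arc.

Every chain used in Appendix 7.1 now closes into a cycle on the same vertices. After any attack, at least two of the new pairs attached to $a$ survive. They can be covered among themselves, together with $a$ if it survives and is idle.

Property $(*)$ still holds, so a target entered from a lane donates to the source of that lane. A reserve $g_i$ can still receive only from $a_i$. The proof of the claim is therefore unchanged. So are the identity $Z^D=|P|-nkb$, for the enlarged set $P$, and the proof of Lemma 3(b).

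In the proof of Lemma 3(a), a failed former altruist now also counts as a lost pair. Each failure thus accounts for at most two lost pairs, and

$$L(x^\xi)\le2b+(k-1)\,d(\xi).$$

The reduction in Theorem 3(ii) now gives the two stated cases. They are disjoint because $(1-\varepsilon)(k-1)>1$. □

### 7.3 Proof of Proposition 3

By the Tutte–Berge formula and Edmonds' algorithm [13], we can find $Y\subseteq V$ such that $G-Y$ has $|Y|+|V|-Z^D$ odd components. Every maximum matching covers $Y$ and misses at most one vertex in each component of $G-Y$.

Suppose $|Y|\ge b$. After deleting $b$ vertices of $Y$, every matching covers at most $Z^D-2b$ vertices. Lemma 1(b) gives $L^*\ge2b$. Every maximum matching has loss at most $2b$, and is therefore a robust optimum.

Suppose $|Y|<b$. A *candidate* is a set $B=Y\cup\bigcup_K B_K$, where $K$ ranges over the components of $G-Y$ and $B_K\subseteq K$ omits at most one vertex. Let $m(B,S)$ be the least number of vertices of $B$ missed by a matching of $G-S$, capped at $2b+1$. A candidate is the vertex set of a maximum matching exactly when $|B|=Z^D$ and $m(B,\emptyset)=0$. The loss of that matching is then $\max_Sm(B,S)$.

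For $T\subseteq K$ with $|T|\le b$ and for $W\subseteq Y$, consider the matchings of $G[(K\setminus T)\cup W]$ that match every vertex of $W$ into $K$. Let $\ell_T(W)$ be the least number of vertices of $B_K$ missed by such a matching. Cap this number at $2b+1$, and use the same value if no such matching exists. The *type* of $B_K$ consists of $|K\setminus B_K|$ and the set of all couples $(|T|,\ell_T)$. Since $|Y|<b$, the number of types is bounded by a function of $b$.

A matching of $G-S$ consists of a matching inside $Y\setminus S$ and, for each $K$, a matching of the above kind with $T=S\cap K$. The sets $W$ used by different components are disjoint from each other, from $S$, and from the matching inside $Y$. Hence $m(B,S)$ is determined by $S\cap Y$ and the multiset of functions $\ell_{S\cap K}$. It follows that $|B|$, $m(B,\emptyset)$ and $\max_Sm(B,S)$ depend only on the multiset of types of the sets $B_K$.

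For fixed $b$ there are polynomially many such multisets, and each type is computable in polynomial time by weighted matching. Process the components one at a time, keeping one partial candidate for each multiset that occurs. At the end, evaluate each retained candidate by enumerating the attacks, and return a best maximum matching among them. By Lemma 1(c), it is a robust optimum. □
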